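# Lipschitz stability implies a second-order expansion of the value in analytic optimal control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value $V(\theta)$ of a relaxed optimal control problem with final-state constraints, near a solution for $\theta=0$. The data are analytic, the constraints are qualified, and the reference control is subanalytic (for instance, piecewise analytic). We prove that Lipschitz stability of the solutions is then enough for second-order sensitivity.

For control-affine systems with a polytope of controls, $V$ has a second-order Taylor expansion at $0^+$ as soon as the primitives of the optimal controls move by $O(\theta)$. For nonlinear systems with a compact subanalytic control set, if the optimal controls move by $O(\theta)$ in $L^1$, then $V(\theta)-V(0)$ is the value of an explicit convex problem plus $c\theta^2+o(\theta^2)$.

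Nothing is assumed about uniqueness of multipliers, the minimizers of the Hamiltonian, the regularity of switchings, the order of singular arcs, or the commutation of the vector fields. We prove that the second-order coefficient exists, without giving a closed formula for it.

## 1 Formulation of the problem

### 1.1 Setting

Let $U\subset\mathbb R^m$ be compact. A **relaxed control** is a measurable map $t\mapsto\mu_t$ from $[0,T]$ to the probabilities on $U$. For $\theta\ge0$, its trajectory $y[\mu,\theta]$ solves

$$\dot y_t=\int_U f(t,u,y_t,\theta)\,d\mu_t(u),\qquad y_0=y^0(\theta)\in\mathbb R^n .$$

Fix $\eta>0$ and an ordinary control $\bar u$, with trajectory $\bar y$ for $\theta=0$. With $K=\{0\}^{n_E}\times\mathbb R_-^{n_I}$, let $V(\theta)$ be the value of

$$\operatorname*{Min}_{\mu}\ \phi(y_T[\mu,\theta],\theta)\quad\text{s.t.}\quad \Phi(y_T[\mu,\theta],\theta)\in K,\quad \|y[\mu,\theta]-\bar y\|_\infty\le\eta .\tag{$\mathcal P_\theta$}$$

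Throughout the paper we assume (H1) and (H2), together with the qualification condition (H3) of Section 1.3.

▷ **(H1)** The maps $f,y^0,\phi,\Phi$ are real analytic, and $U$ is subanalytic.

▷ **(H2)** The graph of $\bar u$ is subanalytic, and $\bar\mu=\delta_{\bar u}$ solves $(\mathcal P_0)$.

Thus $[0,T]$ splits into finitely many **arcs** $I_j=(T_{j-1},T_j)$ on which $\bar u$ is analytic, with convergent Puiseux expansions at their ends. The perturbed solutions need not have such a structure.

### 1.2 Pontryagin linearization

We use coordinates transported by the reference control. For $z=(z',\vartheta)$ in a small closed ball of $\mathbb R^{n+1}$, let $\Xi_t(z)=(y_t,\vartheta)$, where $y$ is the trajectory of $\bar u$ with parameter $\vartheta$ and initial state $y^0(\vartheta)+z'$.

Write $(y_t[\mu,\theta],\theta)=\Xi_t(z_t)$, and let $\mathbf e$ be the last basis vector. Then

$$\dot z_t=\int_U g(t,u,z_t)\,d\mu_t(u),\qquad z_0=\theta\mathbf e,\tag{1}$$

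where $g(t,u,z)=D\Xi_t(z)^{-1}\big(f(t,u,\Xi_t(z))-f(t,\bar u_t,\Xi_t(z)),\,0\big)$.

The map $g$ and each of its $z$-derivatives are $O(|u-\bar u_t|)$. They are subanalytic, because a substitution $t=T_j\pm s^k$ makes the reference equation analytic up to the ends of the arcs. The primitive of $\bar u$ is subanalytic for the same reason.

Set $\psi_0=\phi\circ\Xi_T-V(0)$ and $\psi_1=\Phi\circ\Xi_T$. The **Pontryagin linearization** of [3] becomes

$$\xi[\mu]=\int_0^T\!\!\int_U g(t,u,0)\,d\mu_t(u)\,dt .$$

Let $\mathcal C$ be the convex cone generated by these vectors, and let $N_K$ be the normal cone to $K$ at $\psi_1(0)$. For $\lambda\in N_K$, set

$$p^\lambda=D\psi_0(0)+\lambda D\psi_1(0),\qquad L_\theta(\lambda)=\langle p^\lambda,\mathbf e\rangle .$$

Here $L_\theta(\lambda)$ is the derivative in $\theta$, at $(\bar\mu,0)$, of the Lagrangian $L(\mu,\lambda,\theta)=(\phi+\lambda\Phi)(y_T[\mu,\theta],\theta)$. The set of **Pontryagin multipliers** is

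$$\Lambda^P=\{\lambda\in N_K:\ p^\lambda\ge0\text{ on }\mathcal C\}.$$

### 1.3 Qualification

We use the qualification condition of [3]:

▷ **(H3)** $\ 0\in\operatorname{int}\big(\psi_1(0)+D\psi_1(0)\,\mathcal C-K\big)$.

By Pontryagin's principle, $\Lambda^P$ is then nonempty and compact. Set $v^P=\max_{\Lambda^P}L_\theta$.

A sequence $(\mu^k)$ is **weakly null** if $\int_0^t\int_U g(s,u,z)\,d\mu^k_s\,ds\to0$ for all $t$ and $z$. Define the penalty function

$$P(z)=\psi_0(z)+\kappa\operatorname{dist}(\psi_1(z),K).$$

**Lemma 1 (Exact penalty).** *For $\kappa$ large enough, the following holds. If $\theta_k\to0$ and $(\mu^k)$ is weakly null, then $V(\theta_k)-V(0)\le P(z_T[\mu^k,\theta_k])$ for large $k$.*

*Proof.* Choose $\nu^1,\dots,\nu^q$ such that (H3) holds for the cone generated by the $\xi[\nu^i]$. For small $s\in\mathbb R^q$, let $h_k(s)$ be the value of $\psi_1(z_T)$ for the parameter $\theta_k$ and the measure $\mu^k+\sum s_i(\nu^i-\mu^k)$. This measure is a relaxed control when $s\ge0$.

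By Gronwall's lemma, $h_k$ converges uniformly to the map $h$ defined in the same way from $(\bar\mu,0)$. The $h_k$ are bounded in $C^2$, so they converge in $C^1$.

Robinson's condition $0\in\operatorname{int}(h(0)+h'(0)\mathbb R^q_+-K)$ holds. The resulting metric regularity persists under $C^1$-small perturbations [4, Theorems 2.84 and 2.87]. Hence there is $s^k\ge0$ with
$$h_k(s^k)\in K,\qquad |s^k|\le C\operatorname{dist}(h_k(0),K),$$
where $C$ depends only on $h$. The corresponding control is feasible, and its cost differs from that of $\mu^k$ by $O(|s^k|)$. ∎

We fix such a $\kappa$, larger than the norms of the elements of $\Lambda^P$. Since $K$ is polyhedral,

$$P(z)=P'(z)+O(|z|^2),\qquad P'(z):=\max_{\lambda\in N_K,\ |\lambda|\le\kappa}\langle p^\lambda,z\rangle .\tag{2}$$

For any convex cone $\mathcal K$, the minimax theorem gives

$$\inf_{\xi\in\mathcal K}P'(\mathbf e+\xi)=\max\{L_\theta(\lambda):\ \lambda\in N_K,\ |\lambda|\le\kappa,\ p^\lambda\ge0\text{ on }\mathcal K\},\tag{3}$$

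with $\max\emptyset=-\infty$. Applying Lemma 1 to the controls $\bar\mu+s\theta(\mu-\bar\mu)$, we recover the first-order estimate of [3]:

$$V(\theta)\le V(0)+\theta v^P+o(\theta).\tag{4}$$

### 1.4 Main results

We measure the distance to $\bar u$ in two ways:

$$d_1(\mu)=\int_0^T\!\!\int_U|u-\bar u_t|\,d\mu_t\,dt,\qquad d_w(\mu)=\sup_t\Big|\int_0^t\!\!\int_U(u-\bar u_s)\,d\mu_s\,ds\Big| .$$

The problem is **stable for** $d\in\{d_1,d_w\}$ if, for every $\varepsilon>0$, there is $M_\varepsilon\ge1$ such that, for all small $\theta>0$, some feasible $\mu$ has cost at most $V(\theta)+\varepsilon\theta^2$ and satisfies $d(\mu)\le M_\varepsilon\theta$. This holds in particular if there are solutions with $d(\mu^\theta)=O(\theta)$.

Suppose first that $f=f_0+\sum u_if_i(t,y,\theta)$ and that $U$ is a convex polytope. This includes relaxed problems with a finite control set, at possibly non-Dirac solutions: take the weights as controls.

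After subdividing the arcs, $\bar u$ stays on $I_j$ in the relative interior of a face $U_j$, with direction space $E_j$. The set $\Lambda^G$ of **Goh multipliers** consists of the $\lambda\in\Lambda^P$ whose costate annihilates the brackets
$$\Big[\sum s_if_i,\ \sum s_i'f_i\Big](t,\bar y_t,0),\qquad t\in I_j,\quad s,s'\in E_j .$$

**Theorem A (Control-affine systems).** *Assume (H1)–(H3). Let $f$ be affine in $u$, let $U$ be a polytope, and let the problem be stable for $d_w$. Then $\Lambda^G\ne\emptyset$, and there is $c\in\mathbb R$ such that*

$$V(\theta)=V(0)+\theta\max_{\lambda\in\Lambda^G}L_\theta(\lambda)+c\,\theta^2+o(\theta^2).$$

If $f_1,\dots,f_m$ are independent along $\bar y$, solving the state equation for $u-\bar u$ and integrating by parts gives $d_w\le C(\|y-\bar y\|_\infty+\theta)$. Lipschitz stability of the optimal *trajectories* is then sufficient.

For nonlinear systems we also consider growth conditions on the unperturbed problem. Let
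$$\Delta(\mu)=\phi(y_T[\mu,0],0)-V(0),\qquad \iota(\mu)=\operatorname{dist}(\Phi(y_T[\mu,0],0),K),$$
and let $S=\{\lambda\in\Lambda^P:L_\theta(\lambda)=v^P\}$. Each condition below is required for some $\alpha,\beta>0$ and all $\mu$ with $\|y[\mu,0]-\bar y\|_\infty\le2\eta$.

▷ **Quadratic growth:** $\ \Delta(\mu)+\beta\,\iota(\mu)\ge\alpha\, d_1(\mu)^2$.

▷ **Strong quadratic growth:** $\ \max_{\lambda\in S}\{L(\mu,\lambda,0)-L(\bar\mu,\lambda,0)\}+\beta\big(\Delta(\mu)_++\iota(\mu)\big)^2\ge\alpha\, d_1(\mu)^2$.

**Theorem B (Nonlinear systems).** *Assume (H1)–(H3).*

*(i) If the problem is stable for $d_1$, there is $c\in\mathbb R$ such that*
$$V(\theta)=V(0)+W(\theta)+c\,\theta^2+o(\theta^2),$$
*where $W$ is the value of the convex problem*
$$W(\theta)=\min\{P'(\theta\mathbf e+\xi[\mu]):\ d_1(\mu)\le M_1\theta\}.$$

*(ii) Under stability for $d_1$, or under strong quadratic growth, $V'(0^+)=v^P$, and $(V(\theta)-V(0)-\theta v^P)/\theta^2$ has a limit in $\mathbb R\cup\{+\infty\}$.*

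*(iii) Under quadratic growth, $V'(0^+)$ exists and is finite.*

### 1.5 Motivations and earlier work

Bonnans, Pfeiffer and Serea [3] obtain a min-max formula for the second-order term, for smooth data and nonunique multipliers. They require quadratic growth of the Hamiltonian away from $\bar u_t$, and equality of the values of two linearized problems. This leaves out switchings, singular arcs, and Hamiltonians with a second minimizer.

The implicit function approach treats regular, bang-bang and bang-singular controls [13, 8, 14], under nondegeneracy conditions that preserve the structure of the solution. Second-order optimality conditions for broken or singular extremals are developed in [6, 2, 1].

Theorems A and B show that, for analytic data, the existence of the expansion needs none of these nondegeneracy conditions once stability is known. We know of no earlier result of this kind. In finite dimension it would rest on the subanalyticity of $V$. That property holds for some control problems without abnormal minimizers [15], but it fails in general [12].

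The proofs borrow several known ideas:

▷ Goh's integration by parts [10], and the generation of Lie brackets by fast loops;

▷ Dmitruk's use of cycles along singular arcs [6], and averaging by occupation measures, as in [9];

▷ the approximation of infinite-dimensional maps by tame ones, used by Yomdin and in [11] for Sard-type theorems.

Unlike [3], we need analytic data and we do not identify $c$. On singular arcs, stability for $d_w$ is an assumption, which we do not derive from a second-order condition.

## 2 Methodology of sensitivity analysis

**Definable** means definable, with real parameters, in the structure $\mathbb R_{\mathrm{an},\exp}$. We use two facts.

▷ **O-minimality** [7]. Bounded subanalytic sets are definable, and so is any set described from definable sets by a first-order formula. A definable subset of $\mathbb R$ is a finite union of points and intervals. Hence, if it contains a sequence $\theta_k\downarrow0$, it contains an interval $(0,\theta_0)$. A definable function has a limit in $[-\infty,+\infty]$ at $0^+$.

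▷ **Integration** [5]. If $h(t,a)$ has a bounded subanalytic graph, then $a\mapsto\int_0^Th(t,a)\,dt$ is definable.

The usual method [4] matches an upper and a lower estimate through an explicit tangent problem. Here we start from nearly optimal controls along one sequence $\theta_k$. We describe them, up to $\varepsilon\theta_k^2$, by finitely many parameters subject to definable conditions. By o-minimality, these conditions can be met for *every* small $\theta$. Rebuilding controls from the parameters shows that the upper limit of the second-order quotient does not exceed its lower limit.

## 3 Upper estimates for nonlinear systems

### 3.1 Reduction to finite dimension

Let $\gamma(t,u)=\big(|u-\bar u_t|,\ g(t,u,0),\ g_z(t,u,0)\big)$. For $t'\le t''$, let $\mathcal A(t',t'')$ be the set of all integrals $\int_{t'}^{t''}\int_U\gamma\,d\mu_t\,dt$. It is compact and convex, with support function

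$$p\mapsto\int_{t'}^{t''}\max_{u\in U}\langle p,\gamma(t,u)\rangle\,dt .$$

By the integration theorem, applied for $|p|\le1$, the family $\mathcal A$ is definable. Hence $W$ is definable, and so is

$$W_N(\theta,\delta)=\min\ P\Big(\theta\mathbf e+\sum_{i=1}^N a_i+\sum_{i=1}^N B_i\big(\theta\mathbf e+\sum_{l<i}a_l\big)\Big).\tag{5}$$

The minimum is over $0=t_0\le\dots\le t_N=T$ and $(\delta_i,a_i,B_i)\in\mathcal A(t_{i-1},t_i)$ with $\delta_i\le\delta/N$.

**Lemma 2.** *There is $C$ such that the following holds for small $\delta$, all $\theta\in[0,\delta]$ and all $N$, with $\mathcal E=C\delta^2(N^{-1}+\delta)$. We have*
$$V(\theta)-V(0)\le W_N(\theta,\delta)+\mathcal E,$$
*and every feasible $\mu$ with $d_1(\mu)\le\delta$ satisfies*
$$W_N(\theta,\delta)\le\psi_0(z_T[\mu,\theta])+\mathcal E .$$

*Proof.* Consider a control and a partition with $\delta_i\le\delta/N$. By (1), $z=O(\delta)$. Consequently, on $[t_{i-1},t_i]$,

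$$z_t=\theta\mathbf e+\sum_{l<i}a_l+O(\delta/N+\delta^2).$$

Moreover,

$$z_T=\theta\mathbf e+\xi[\mu]+\int_0^T\!\!\int_U g_z(t,u,0)z_t\,d\mu_t\,dt+O(\delta^3).$$

Inserting the first formula into the second shows that $z_T$ differs from the argument of $P$ in (5) by $O(\delta^2/N+\delta^3)$.

A minimizer in (5) comes from a control with $d_1\le\delta$. Sequences with $d_1\to0$ are weakly null, so Lemma 1 applies to all such controls when $\delta$ is small. Since $P$ is Lipschitz, this gives the first inequality.

Conversely, any control with $d_1\le\delta$ admits a partition with $\delta_i\le\delta/N$, and $P(z_T)=\psi_0(z_T)$ if the control is feasible. This gives the second inequality. ∎

### 3.2 Second-order upper estimate

**Proposition 3.** *Let $\rho$ and $r$ be definable, with $r(\theta)\ge\theta$ and $r(0^+)=0$. Suppose that, along a sequence $\theta_k\downarrow0$, there are feasible controls with $d_1\le r(\theta_k)$ and cost at most $V(0)+\rho(\theta_k)$. Then*
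$$V(\theta)\le V(0)+\rho(\theta)+o(r(\theta)^2).$$

*Proof.* Fix $N$. By Lemma 2, the definable inequality
$$W_N(\theta,r(\theta))\le\rho(\theta)+Cr(\theta)^2\big(N^{-1}+r(\theta)\big)$$
holds at $\theta_k$ for large $k$. It therefore holds for all small $\theta$. Lemma 2 then gives $V-V(0)\le\rho+2Cr^2(N^{-1}+r)$ for small $\theta$, and $N$ is arbitrary. ∎

## 4 Upper estimates for control-affine systems

In this section $f$ is affine in $u$ and $U$ is a polytope. We identify a relaxed control with its mean $u$, and write

$$w=u-\bar u,\qquad x_t=\int_0^tw\,ds,\qquad X=x/\theta .$$

We only consider families with $\|X\|_\infty$ bounded, and constants may depend on this bound. Such families are weakly null, by integration by parts. They may stay far from $\bar u$ in $L^1$, so Section 3 does not apply.

### 4.1 Expansion of the final state

Equation (1) reads $\dot z=G(t,z)w$. Define

$$G_t=G(t,0),\qquad B_t(a,w)=D_zG(t,0)[a]\,w,\qquad A_t(x,w)=B_t(G_tx,w).$$

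These maps are Lipschitz in $t$, and their time derivatives extend continuously to each closed arc.

Let $\mathcal Z$ be the linear span of all the vectors

$$\dot G_ts\quad\text{and}\quad A_t(s,s')-A_t(s',s),\qquad t\in I_j,\quad s,s'\in E_j,\tag{6}$$

and let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$. The vectors of the second type are the transported Lie brackets. For $\lambda\in\Lambda^P$ we have $p^\lambda G_ts=0$ on $I_j$ for $s\in E_j$, so $p^\lambda$ annihilates those of the first type. Thus
$$\Lambda^G=\{\lambda\in\Lambda^P:\ p^\lambda\perp\mathcal Z\}.$$

On the arc $I_j$, write $a=a^\parallel+a^\perp$ with $a^\parallel\in E_j$ and $a^\perp\in E_j^\perp$. The vector $n_j(u)=(u-\bar u_t)^\perp$ does not depend on $t\in I_j$. Neither does the restriction of $\Pi G_t$ to $E_j$. Hence

$$\Pi\int_{I_j}Gw\,dt=\Pi G_{T_j}(x_{T_j}-x_{T_{j-1}})^\parallel+\int_{I_j}\Pi G_t\,n_j(u_t)\,dt .\tag{7}$$

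Every $u\in U$ can be written $u=b+\sigma(e-b)$, with $b\in U_j$, $\sigma\in[0,1]$, and $e$ in the convex hull of the vertices outside $U_j$. If $U_j=U$, take $\sigma=0$ and $e=b$. Faces of polytopes are exposed, so there is a linear form $\chi_j$ with $\sigma\le\chi_j(u-\bar u_t)$. Therefore

$$\int_{I_j}|w^\perp|\,dt\le C\int_{I_j}\sigma\,dt\le C\,\chi_j(x_{T_j}-x_{T_{j-1}})=O(\theta).\tag{8}$$

Set $\omega=w^\perp/\theta$. The **record** $\mathcal D=(\mathcal D^1,\mathcal D^2)$ of $(\theta,u)$ consists of:

▷ $\mathcal D^1$: the vectors $X_{T_j}$, and the measures $\omega\,dt$ and $X\otimes\omega\,dt$ on each $\bar I_j$;

▷ $\mathcal D^2$: for each $j$, the image of Lebesgue measure on $I_j$ under $t\mapsto(t,X_t^\parallel,w_t^\parallel)$.

Measures carry the weak-$*$ topology, which the bounded-Lipschitz distance metrizes on bounded sets. By (8), any sequence of records with bounded $X$ has a convergent subsequence.

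**Lemma 4.** *For bounded $X$,*

$$z_T=\theta\Big(\mathbf e+G_TX_T+\int_0^T\big(A(X,w)-\dot GX\big)dt\Big)+O(\theta^2),\tag{9}$$

$$\Pi z_T=\Pi\Big(\theta\mathbf e+\int_0^TGw\,dt\Big)+\theta^2Q,\qquad Q=O(1).\tag{10}$$

*If $\theta\to0$ and the records converge to $\mathcal D$, then $z_T/\theta$ and $Q$ converge. Their limits $Z(\mathcal D)$ and $Q(\mathcal D)$ depend only on $\mathcal D$.*

*Proof.* Write $z=\theta(GX+Y)$. Then $|\dot Y|\le C(|X|+|Y|)$, so $Y$ is bounded and uniformly Lipschitz. More precisely,

$$\dot Y=-\dot GX+A(X,w)+B(Y,w)+O(\theta).\tag{11}$$

Since $w=\theta\dot X$, an integration by parts gives $\int_0^tB(Y,w)\,ds=O(\theta)$. Thus
$$Y_t=\mathbf e+\int_0^t\big(A(X,w)-\dot GX\big)ds+O(\theta),$$
which proves (9).

A Taylor expansion of $G(t,\cdot)$ shows that the vector $Q$ defined by (10) is

$$Q=\Pi\int_0^T\Big(A(X,\dot X)+B(Y,\dot X)+\tfrac12D_z^2G(t,0)[GX+Y]^2\,w\Big)dt+O(\theta).$$

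The integral of the second term equals
$$B_T(Y_T,X_T)-\int_0^T\big(\dot B(Y,X)+B(\dot Y,X)\big)dt,$$
in which we substitute (11). For the first term, $\Pi A_t$ is symmetric on $E_j\times E_j$. Integrating by parts on $I_j$ gives

$$\begin{aligned}\Pi\int_{I_j}A(X,\dot X)\,dt={}&\Pi\Big[A\big(X^\perp+\tfrac12X^\parallel,X^\parallel\big)\Big]_{T_{j-1}}^{T_j}-\Pi\int_{I_j}\dot A\big(X^\perp+\tfrac12X^\parallel,X^\parallel\big)dt\\&+\Pi\int_{I_j}\big(A(X,\omega)-A(\omega,X^\parallel)\big)dt .\end{aligned}$$

By (8), all these terms are bounded.

Suppose now that the records converge. On each arc, $X^\perp$ is a primitive of $\omega$, so it converges in $L^1$, and $w^\perp\to0$ in $L^1$. Together with the convergence of $\mathcal D^2$, this makes the integrals of continuous functions of $(t,X,w)$ converge on every subinterval of an arc. Hence $Y$ converges uniformly.

Every term above is a boundary term, an integral of a continuous function of $(t,X,w,Y)$, or an integral against $X\otimes\omega\,dt$. So it converges to a limit determined by $\mathcal D$. ∎

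### 4.2 Skeletons

A control is **sparse** if it takes its values in $U_j$ on each $I_j$, except on at most $\theta^{-1/2}$ intervals, called **windows**. Each window lies in a closed arc, has length at most $\theta$, and carries a constant control.

The **skeleton** of a sparse control is the list of its windows, of these constants, and of the values of $x$ at the **nodes**, which are the ends of the windows and the times $T_j$. Outside the windows, $\omega=0$. By (7), the skeleton therefore determines both $\mathcal D^1$ and $\Pi\int Gw\,dt$.

**Lemma 5.** *Given $M$ and $\varepsilon\in(0,1]$, there is $N$ with the following property. For small $\theta$, any control with $\|X\|_\infty\le M$ can be replaced by a sparse control with at most $N$ windows, in such a way that $X$ (in the uniform norm) and $\mathcal D^1$ change by $O(\varepsilon)$, and $\Pi\int Gw\,dt$ changes by $O(\varepsilon\theta^2)$.*

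*Proof.* Cut each arc into cells of equal length $h\in[\varepsilon\theta/2,\varepsilon\theta]$. Replace $u$ on the cell $l$ by its mean $b_l+\sigma_l(e_l-b_l)$. This preserves $x$ at the ends of the cells, and changes $X$ and $\mathcal D^1$ by $O(\varepsilon)$. By (7), (8) and the Lipschitz continuity of $G_t$, it changes $\Pi\int Gw\,dt$ by $O(\varepsilon\theta^2)$.

Group consecutive cells of each arc into blocks, closing a block as soon as its mass $h\sum\sigma_l$ exceeds $\varepsilon\theta$ or its length exceeds $\varepsilon$. By (8), there are $O(1/\varepsilon)$ blocks. Each has mass at most $2\varepsilon\theta$ and length at most $2\varepsilon$.

Let $X_l$ be the value of $X$ at the start of the cell $l$, and set

$$v_l=\Big(1,\ \ e_l-b_l,\ \ \int_{\text{cell }l}G_t(e_l-b_l)\,dt,\ \ X_l\otimes(e_l-b_l)^\perp\Big).$$

In each block, choose a vertex of the nonempty polytope

$$\Big\{(\tilde\sigma_l):\ 0\le\tilde\sigma_l\le1,\ \ \sum\tilde\sigma_lv_l=\sum\sigma_lv_l\Big\}.$$

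The number of its coordinates in $(0,1)$ is at most the number of components of $v_l$. At most four coordinates equal $1$, since $\sum\tilde\sigma_l=\sum\sigma_l\le4$. The control $b_l+\tilde\sigma_l(e_l-b_l)$ is therefore sparse, with $O(1/\varepsilon)$ windows.

This second replacement preserves $\int Gw\,dt$ and the values of $x$ at the ends of the blocks. It changes $X$ by $O(\varepsilon)$. On each block it preserves $\int\omega\,dt$, and it changes $\int X\otimes\omega\,dt$ by $O(\varepsilon)$ times the mass of the block divided by $\theta$. The blocks have length $O(\varepsilon)$ and total mass $O(\theta)$, so $\mathcal D^1$ changes by $O(\varepsilon)$. ∎

**Lemma 6.** *A list of windows, constants and node values with $x_0=0$ is a skeleton if and only if, for consecutive nodes $t'<t''$, the vector*
$$\frac{1}{t''-t'}\Big(x_{t''}-x_{t'}+\int_{t'}^{t''}\bar u\,dt\Big)$$
*equals the prescribed constant on a window, and belongs to $U_j$ otherwise. If $|X|\le M$ at the nodes, the control can be chosen with $\|X\|_\infty\le C(M+1)$.*

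*Proof.* The condition is clearly necessary. Conversely, let $J=[t',t'']$ not be a window, and let $D=x_{t''}-x_{t'}$. It suffices to find $u:J\to U_j$ with $\int_Jw\,dt=D$ and $\int_J|w|\,dt\le C|D|$.

Write $\bar u=\sum\bar\alpha_ie_i$ as a measurable convex combination of the vertices of $U_j$, and set $\bar a_i=\int_J\bar\alpha_i\,dt$. By assumption, the system
$$a\ge0,\qquad\sum a_i=|J|,\qquad\sum a_ie_i=D+\int_J\bar u\,dt$$
is solvable. By Hoffman's lemma [4, Theorem 2.200], it has a solution with $|a-\bar a|\le C|D|$, where $C$ depends only on $U_j$.

When $a_i<\bar a_i$, set $\alpha_i=(a_i/\bar a_i)\bar\alpha_i$. At each time, share the weight thus released among the other indices, in proportion to $a_i-\bar a_i$. Then $\int_J\alpha_i\,dt=a_i$ and $\int_J|\alpha_i-\bar\alpha_i|\,dt=|a_i-\bar a_i|$. Take $u=\sum\alpha_ie_i$. ∎

### 4.3 Oscillations

Let $J$ be a compact subinterval of $I_j$. There is $r_0>0$ such that $U_j-\bar u_t$ contains the ball of radius $r_0$ of $E_j$ for all $t\in J$.

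A **template** on $J$ is a piecewise Lipschitz curve $\check X:J\to E_j$ with $\theta\,d\check X/dt\in U_j-\bar u_t$. Its norm and its number of jumps are required to be bounded independently of $\theta$.

A template is **inserted** into a sparse control as follows.

▷ Remove from $J$ the windows and the jump times, and let $\tau=C\theta/r_0$.

▷ On each remaining interval $[t',t'']$ longer than $2\tau$, replace $X^\parallel$ by $\check X$ on $[t'+\tau,t''-\tau]$.

▷ Interpolate affinely to the old values at $t'$ and $t''$.

For $C$ large, the interpolation has $|w|\le r_0$, so it is admissible. The skeleton and $X^\perp$ do not change, and $|X^\parallel|$ is bounded by the larger of its old bound and $\|\check X\|_\infty$. We have $(X^\parallel,w)=(\check X,\theta\,d\check X/dt)$ on $J$, outside a set of measure $O(\theta^{1/2})$.

**Lemma 7.** *Let $\mathcal D$ be a limit of records of $(\theta_k,u^k)$, with $\theta_k\to0$ and $X^k$ bounded. Any family $(u^\theta)$ of sparse controls with bounded $X$ can be modified, keeping its skeletons and keeping $X$ bounded, so that the second part of its record tends to $\mathcal D^2$ as $\theta\to0$.*

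*Proof.* Fix an arc $I_j$ with $E_j\neq\{0\}$, and $\varepsilon>0$. Choose $J$ with $|I_j\setminus J|\le\varepsilon$. Divide it into blocks of length $\ell\le\varepsilon$ on which $\bar u$ varies by at most $\varepsilon r_0$.

For $t,t'$ in the same block, $(w^k_t)^\parallel$ is within $\varepsilon r_0+C\sigma^k_t$ of the convex set $U_j-\bar u_{t'}$. Hence
$$(w_t^k)^\parallel/q_t\in U_j-\bar u_{t'},\qquad q_t:=1+\varepsilon+C\sigma^k_t/r_0 .$$

On each block, slow down the curve $(X^k)^\parallel$ by the factor $q_t$, and close it by a segment run at speed $r_0/\theta_k$. This gives a periodic curve $c$ with $\theta_k\dot c\in U_j-\bar u_{t'}$ for all $t'$ in the block.

By (8), the time added is $\varepsilon\ell+O(\theta_k/r_0)$. So the distribution of $(c,\theta_k\dot c)$ over a period is within $O(\varepsilon+\theta_k/(r_0\ell))$ of the distribution of $((X^k)^\parallel,(w^k)^\parallel)$ over the block. Fix $k$ so large that this is $O(\varepsilon)$ and that the record of $u^k$ is within $\varepsilon$ of $\mathcal D$.

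Now insert the template equal to $c(\theta_kt/\theta)$ on each block. By periodic averaging, the second part of the new record is within $O(\varepsilon)$ of $\mathcal D^2$ for small $\theta$. The bound on $X$ does not depend on $\varepsilon$. It remains to let $\varepsilon$ tend to $0$ slowly enough with $\theta$. ∎

The next lemma corrects first-order errors in $\mathcal Z$ exactly.

**Lemma 8.** *There is $\ell_0>0$ with the following property. Let $(u^\theta)$ be sparse, with $\|X\|_\infty\le M$. Let $0<\ell\le\ell_0$, and let $\zeta_\theta\in\mathcal Z$ satisfy $|\zeta_\theta|\le M\ell$. For small $\theta$, one can modify $u^\theta$ and $X$ on a set of measure at most $(n+1)\ell$, keeping the skeleton, so that $(1-\Pi)z_T$ changes by exactly $\theta\zeta_\theta$. The new bound on $X$ depends only on $M$.*

*Proof.* Choose a basis $v_1(t_1),\dots,v_d(t_d)$ of $\mathcal Z$, where each $v_i(t)$ is an expression of the form (6) built from vectors $s_i,s_i'$. By continuity, the $t_i$ can be taken distinct. For $\ell\le\ell_0$, the intervals $J_i=[t_i,t_i+\ell]$ are disjoint and interior to the arcs. The means $\bar v_i$ of $v_i$ over $J_i$ then form a basis of $\mathcal Z$, uniformly in $\ell$.

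Let $\Gamma\ge1$ and $a\in[-1,1]^d$. According to the type of $v_i$, insert on $J_i$ the template

$$\check X=-\Gamma a_is_i\qquad\text{or}\qquad\check X=\Gamma\big(a_i\cos\varphi\ s_i+\sin\varphi\ s_i'\big),\quad\varphi=\frac{c_0t}{\Gamma\theta}.$$

The second one is admissible for a small $c_0>0$ independent of $\Gamma$. Averaged over $\varphi$, the expression $A_t(\check X,\theta\,d\check X/dt)-\dot G_t\check X$ equals $\Gamma c_ia_iv_i(t)$, with $c_i=1$ in the first case and $c_i=c_0/2$ in the second.

By (9), $z_T/\theta$ changes by

$$\Gamma\ell\sum_ic_ia_i\bar v_i+O(M\ell)+o(1).$$

The term $O(M\ell)$ accounts for the old control and for $X^\perp$, and its constant does not depend on $\Gamma$. The term $o(1)$ tends to $0$ with $\theta$, uniformly in $a$.

The change is continuous in $a$, and the linear part has an inverse on $\mathcal Z$ of norm $O(1/(\Gamma\ell))$. Take $\Gamma=C(M+1)$ with $C$ large. For small $\theta$, Brouwer's theorem gives $a$ for which the $\mathcal Z$-component of the change is $\zeta_\theta$. ∎

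### 4.4 First-order upper estimate

Let $\hat{\mathcal C}$ be the convex cone generated by $\mathcal Z$, the spaces $G_{T_j}E_j$, and the vectors $G_tn_j(u)$ with $t\in\bar I_j$ and $u\in U$. For $\lambda\in N_K$, we have $p^\lambda\ge0$ on $\hat{\mathcal C}$ if and only if $\lambda\in\Lambda^G$. By (3),

$$v^G:=\max_{\Lambda^G}L_\theta=\inf_{\xi\in\hat{\mathcal C}}P'(\mathbf e+\xi).\tag{12}$$

**Proposition 9.** *For every $\xi\in\hat{\mathcal C}$, we have $V(\theta)\le V(0)+\theta P'(\mathbf e+\xi)+O(\theta^2)$.*

*Proof.* Modulo $\mathcal Z$, write $\xi$ as a finite sum
$$\sum_jG_{T_j}s_j+\sum_lm_l\,G_{t_l}n_{j(l)}(u_l),\qquad s_j\in E_j,\quad m_l\ge0 .$$

Apply the controls $u_l$ on disjoint intervals of length $m_l\theta$, placed in $I_{j(l)}$ within $O(\theta)$ of $t_l$. Use $\bar u$ elsewhere. On a fixed compact subinterval of each arc, away from the $t_l$, add a constant vector of $E_j$ of size $O(\theta)$, chosen so that $(x_{T_j}-x_{T_{j-1}})^\parallel=\theta s_j$.

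This control is sparse, with bounded $X$. By (7) and (10),
$$\Pi z_T=\theta\,\Pi(\mathbf e+\xi)+O(\theta^2).$$
Lemma 8, with $\ell=\ell_0$ and $M$ large, preserves this relation and achieves $(1-\Pi)z_T=\theta(1-\Pi)(\mathbf e+\xi)$. We conclude with Lemma 1 and (2). ∎

### 4.5 Second-order upper estimate

**Proposition 10.** *Let $\rho$ be definable. Suppose that, along a sequence $\theta_k\downarrow0$, there are feasible controls $u^k$ with $d_w\le M\theta_k$ and cost at most $V(0)+\rho(\theta_k)$. Then*
$$V(\theta)\le V(0)+\rho(\theta)+o(\theta^2).$$

*Proof.* We may assume that the records converge to some $\mathcal D$.

*Step 1: a definable set.* For $\delta>0$ and an integer $N$, let $\Theta$ be the set of small $\theta>0$ for which there exist a point $z^*$ and a skeleton with at most $N$ windows, with $|X|\le M+1$ at the nodes, such that:

1. the vectors $X_{T_j}$, and the moments of order at most $1/\delta$ of the measures $\omega\,dt$ and $X\otimes\omega\,dt$, are within $\delta$ of those of $\mathcal D^1$;
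2. $|z^*-\theta Z(\mathcal D)|\le\delta\theta$;
3. $\big|\Pi z^*-\Pi\big(\theta\mathbf e+\int Gw\,dt\big)-\theta^2Q(\mathcal D)\big|\le\delta\theta^2$;
4. $P(z^*)\le\rho(\theta)$.

By Lemma 6, these skeletons form a definable family. Up to powers of $\theta$, the moments and the integrals in (7) are integrals of bounded subanalytic functions over the windows. The limit $\mathcal D$ enters only through finitely many real constants. Hence $\Theta$ is definable.

*Step 2: from the sequence to all small $\theta$.* Apply Lemma 5 to $u^k$, with $\varepsilon$ small in terms of $\delta$, and take $z^*=z_T[u^k,\theta_k]$. By Lemma 4, for a suitable $N=N(\delta)$, the set $\Theta$ contains $\theta_k$ for all large $k$. It therefore contains all small $\theta$.

Let $\delta$ tend to $0$ with $\theta$, so slowly that $\theta\in\Theta$ and $N(\delta)\le\theta^{-1/2}$. We obtain points $z^*_\theta$ and skeletons for all small $\theta$.

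*Step 3: reconstruction.* By Lemma 6, these are the skeletons of sparse controls with bounded $X$. By condition 1 and (8), the first parts of their records tend to $\mathcal D^1$. By Lemma 7, we can arrange that the whole records tend to $\mathcal D$. Lemma 4 and condition 2 then give $z_T-z^*_\theta=o(\theta)$.

Apply Lemma 8, with $\ell$ tending slowly to $0$, to obtain
$$(1-\Pi)z_T=(1-\Pi)z^*_\theta .$$
The skeletons are unchanged, $X$ is still bounded, and the records still tend to $\mathcal D$. By (10) and condition 3,
$$\Pi z_T=\Pi z^*_\theta+o(\theta^2).$$
Thus $P(z_T)\le\rho(\theta)+o(\theta^2)$ by condition 4, and Lemma 1 concludes. ∎

## 5 Lower estimates

### 5.1 Proof of Theorem A

Take the controls given by stability with $\varepsilon=1$. Along some sequence $\theta_k\downarrow0$, $z_T/\theta_k$ converges to a vector $\mathbf e+\xi$.

By (7) and (8), the vectors $\theta_k^{-1}\Pi\int Gw\,dt$ belong to

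$$\sum_j\Big(\Pi G_{T_j}E_j+C\operatorname{conv}\{\Pi G_tn_j(u):\ t\in\bar I_j,\ u\in U\}\Big).$$

This set is closed, being the sum of a subspace and a compact set, and it is contained in $\hat{\mathcal C}$. By (10) and the inclusion $\mathcal Z\subset\hat{\mathcal C}$, we get $\xi\in\hat{\mathcal C}$.

By (2),
$$V(\theta_k)=V(0)+\theta_kP'(\mathbf e+\xi)+o(\theta_k).$$
Comparing with Proposition 9, we see that $\xi$ attains the infimum in (12). Hence $\Lambda^G\ne\emptyset$ and
$$V(\theta)\le V(0)+\theta v^G+O(\theta^2).$$

Conversely, let $\lambda\in\Lambda^G$. Since $p^\lambda\perp\mathcal Z$, formulas (2) and (10) give, for the same controls,

$$V(\theta)-V(0)\ge\langle p^\lambda,z_T\rangle-C\theta^2\ge\Big\langle p^\lambda,\theta\mathbf e+\int Gw\,dt\Big\rangle-C'\theta^2\ge\theta L_\theta(\lambda)-C'\theta^2 .$$

So the quotient $(V(\theta)-V(0)-\theta v^G)/\theta^2$ is bounded. Let $c$ be its lower limit, and let $\varepsilon>0$. By stability, the hypothesis of Proposition 10 holds with $\rho(\theta)=\theta v^G+(c+2\varepsilon)\theta^2$. The upper limit is therefore at most $c+2\varepsilon$, and the quotient converges to $c$. ∎

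### 5.2 Proof of Theorem B

*(i)* If $d_1(\mu)\le M_1\theta$, then $z_T=\theta\mathbf e+\xi[\mu]+O(\theta^2)$. Lemma 1 and (2) give $V-V(0)\le W+O(\theta^2)$, and stability gives $V-V(0)\ge W-O(\theta^2)$.

Let $c$ be the lower limit of the bounded quotient $(V-V(0)-W)/\theta^2$. Proposition 3, with $r=M_\varepsilon\theta$ and $\rho=W+(c+2\varepsilon)\theta^2$, shows that $c$ is its limit.

*(ii)* Set $R(\theta)=V(\theta)-V(0)-\theta v^P$.

Assume stability first. We have $W(\theta)\ge\theta v^P$ by (3), so the definable function $(W-\theta v^P)/\theta^2$ has a limit in $[0,+\infty]$. The claim follows from (i) and (4).

Assume now strong quadratic growth. For small $\theta$, problem $(\mathcal P_\theta)$ is feasible by Lemma 1, and has a solution $\mu^\theta$ by weak-$*$ compactness. By Gronwall's lemma and (4), the growth condition applies to $\mu^\theta$, and $\Delta(\mu^\theta)_++\iota(\mu^\theta)=O(\theta)$.

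Write $d=d_1(\mu^\theta)$. For $\lambda\in S$, feasibility and a Taylor expansion in $\theta$ give

$$\begin{aligned}V(\theta)-V(0)&\ge L(\mu^\theta,\lambda,\theta)-L(\bar\mu,\lambda,0)\\&=L(\mu^\theta,\lambda,0)-L(\bar\mu,\lambda,0)+\theta v^P+O(\theta d+\theta^2).\end{aligned}$$

Maximizing over $S$ yields
$$R(\theta)\ge\tfrac\alpha2d^2-C\theta^2 .$$
With (4), this gives $V'(0^+)=v^P$, and it bounds $R/\theta^2$ from below.

If $R(\theta_k)\le c'\theta_k^2$ along a sequence, then $d=O(\theta_k)$ along it, and Proposition 3 gives $\limsup R/\theta^2\le c'$. So the limit exists.

*(iii)* For a solution $\mu^\theta$, quadratic growth and (4) give
$$\alpha\,d_1(\mu^\theta)^2\le V(\theta)-V(0)+C\theta\le C'\theta .$$
Thus $(V(\theta)-V(0))/\theta$ is bounded, and $d_1(\mu^\theta)\le M\sqrt\theta$. For any $a$ above the lower limit of this quotient, Proposition 3 with $r=M\sqrt\theta$ and $\rho=a\theta$ bounds the upper limit by $a$. ∎

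## 6 Examples

In all the examples $T=1$, and (H3) holds. In the first three, $\bar u=0$ and the solutions satisfy $d_1=O(\theta)$.

**The remainder is not a power of $\theta$.** Minimize $\int tu^2dt$ over $u\in[0,1]$, subject to $\int u\,dt\ge\theta$. The solution is $u=\min(1,\tau/t)$, where $\tau(1-\log\tau)=\theta$. Hence $V(\theta)\sim\theta^2/\log(1/\theta)$.

**The term $W$ is needed when $U$ is not a polytope.** Let $U=\{u\in[0,1]^2:u_2^2\ge u_1^3\}$, and minimize $\int u_2\,dt$ subject to $\int u_1\,dt\ge\theta$. By Jensen's inequality, $V(\theta)=\theta^{3/2}$.

**Subanalyticity is needed.** Let $U=\{0\}\cup\{2^{-i}:i\ge0\}$, and minimize $\int u^2dt$ subject to $\int u\,dt\ge\theta$. Then $V$ is the piecewise affine interpolation of $\theta^2$ at the points of $U$. The ratio $V(\theta)/\theta^2$ oscillates between $1$ and $9/8$.

**Fast loops are needed.** Take the finite control set $(u,b)\in\{-1,1\}^2\times\{0,1\}$, with $\dot y=u$ and $y_0=0$. Set $a=y_1u_2-y_2u_1$, and consider the relaxed problem

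$$\operatorname{Min}\int(a^2+b)\,dt\quad\text{s.t.}\quad\int(a+b)\,dt\ge\theta .$$

The reference control gives equal weights to the four values with $b=0$. Here $\Lambda^P=[0,1]$, $L_\theta(\lambda)=\lambda$, and $\Lambda^G=\{0\}$.

Jensen's inequality gives $V(\theta)\ge\theta^2$ for $\theta\le1/2$. Moving radially to the square $|y_1|+|y_2|=r$ and then circling it keeps $a=r$. With $r(1-r/2)=\theta$, this control is feasible and costs $\theta^2+O(\theta^3)$.

Its weights satisfy $d_w=O(\theta)$, so Theorem A applies. The slope of $V$ is $v^G=0$, whereas $v^P=1$. By Theorem B, this problem is not stable for $d_1$.
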